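\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\tool}{\textsc{SynGuar}}

\begin{document}
\title{\tool{} as Rent-or-Buy: A Short Proof of Its Guarantees for Programming by Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synthesizer that learns programs from examples must decide when it has seen enough of them. The \tool{} framework of Wang, Baluta, Kolluri, and Saxena decides by counting the programs that are still consistent. Its authors show that it terminates, that it generalizes with high probability, and that its default stopping function uses at most twice as many examples as the best one in hindsight. In this paper, we give a short, self-contained proof of all three properties. We read the sampling loop as a rent-or-buy rule. The factor of $2$, whose original proof is deferred to a supplement, then follows from the last two evaluations of the loop condition. The proof accounts exactly for rounding and allows step sizes twice as large as the original statement does. We also determine the largest step size for which the bound holds.
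\end{abstract}

\maketitle

\section{Introduction}

In programming by example (PBE), a synthesizer reconstructs a target program from input-output (I/O) examples. A program that fits a few examples may fail on most others. PAC learning theory says how many examples rule this out~\cite{valiant,blumer}, but its bound grows with the number of candidate programs, which is initially huge. \tool{}~\cite{synguar} therefore works in two phases. A {\em sampling} phase spends examples to eliminate candidates, and a {\em validation} phase pays the PAC bound for those that survive.

Wang et al.\ establish three properties of this design~\cite[Theorems 3.2, 3.3, and 3.5]{synguar}: termination (P1), generalization (P2), and a sample size within a factor of $2$ of the best stopping function (P3). The first two follow from standard arguments. The third is the one that justifies their particular stopping function, and its proof is left to supplementary material. We ask two questions about it.

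\paragraph{RQ1.} Can the factor of $2$ be read directly off the loop?

\paragraph{RQ2.} How much of the restriction on the step size is needed?

\smallskip
Our main contribution answers RQ1. A competing run leaves the loop either before the default run does or no earlier. The last test that the default run {\em passed} handles the first possibility, and the test that it {\em failed} handles the second. Each takes one chain of linear inequalities. We never identify the best stopping function or estimate a ratio, and we do not split on the two branches of the default function. For RQ2, the same proof doubles the permitted step size, and a one-program instance shows that this is the limit up to rounding.

The comparison of an early and a late competitor is adapted from the classical break-even analysis of ski rental~\cite{karlin}. For P2 we write out the union bound of Blumer et al.~\cite{blumer}, which Wang et al.\ invoke, and we claim no novelty there. The only earlier proof of P3 that we know of is in the supplement to~\cite{synguar}. We could not consult it, so we cannot compare the two proofs line by line or exclude overlap between them. No result from~\cite{synguar} or from the ski-rental literature is assumed below.

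\section{Overview}

Consider a task with error tolerance $5\%$ and confidence $98\%$ that starts with $10^6$ candidate programs. Validating immediately costs $355$ examples. Suppose that the count stays unchanged until the tenth example, which cuts it to $20$. Validation now costs $139$, so waiting has lowered the total to $149$. If the count never drops, however, every example spent waiting is wasted. This is a rent-or-buy problem: sampling is renting, and validation is buying at a price that can only fall.

\paragraph{Problem Setup.}
Fix a finite nonempty hypothesis space $H$, a target function $t$ that need not lie in $H$, parameters $\epsilon,\delta\in(0,1)$, and an integer step size $k\ge1$. The synthesizer reads a prefix of an infinite sequence $Q$ of examples $(x,t(x))$. Let $H_j$ be the set of programs in $H$ that agree with the first $j$ examples. The counts $h_j=|H_j|$ are non-increasing in $j$. For an input distribution $D$, write $\mathit{error}(f)=\Pr_{x\sim D}[f(x)\ne t(x)]$.

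\begin{definition}[$(\epsilon,\delta)$-synthesizer~\cite{synguar}]
An algorithm is an $(\epsilon,\delta)$-synthesizer if, for every $t$ and $D$, on inputs drawn i.i.d.\ from $D$ it returns a program $f$ with $\mathit{error}(f)>\epsilon$ with probability less than $\delta$. Returning $\mathit{None}$ is permitted.
\end{definition}

\section{The \tool{} Framework}

We use the following notation, for every $j$ with $h_j\ge1$:
\[
b=\frac1\epsilon\ln\frac1\delta,\qquad
a_j=\frac1\epsilon\ln h_j,\qquad
m_j=\lceil a_j+b\rceil .
\]
Here $m_j$ is the price of validation after $j$ examples, rounded up as in the worked example of~\cite{synguar}. Both $a_j$ and $m_j$ are non-increasing, with $a_j\ge0$ and $m_j\ge b>0$.

Algorithm~\ref{alg:main} is Algorithm~2 of~\cite{synguar} in this notation. It takes a non-decreasing {\em stopping function} $g$, for which the default is
\[
g^*(x)=\max\Bigl\{0,\ \frac1\epsilon\ln x-b\Bigr\}.
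\]

\begin{algorithm}[t]
\caption{\tool{} with stopping function $g$}
\label{alg:main}
\begin{algorithmic}[1]
\State $s\gets0$, \ $n\gets g(h_0)$
\While{$s\le n$} \Comment{sampling phase}
  \State read $k$ examples, \ $s\gets s+k$
  \State \Return $\mathit{None}$ if $h_s=0$ \label{line:none}
  \State $n\gets\min\{n,\ s+g(h_s)\}$
\EndWhile
\State read $m_s$ more examples \Comment{validation phase}
\State \Return any $f\in H_{s+m_s}$, or $\mathit{None}$ if there is none
\end{algorithmic}
\end{algorithm}

\subsection{Key Observations}

Call $0,k,2k,\dots$ the {\em checkpoints}. First, the variable $n$ is a running minimum of the values $j+g(h_j)$. Hence the loop test at checkpoint $i$ passes exactly when
\begin{equation}
\label{eq:test}
i\le j+g(h_j)\quad\text{for every checkpoint } j\le i .
\end{equation}
Second, since $a_j\ge0$, the default function satisfies
\begin{equation}
\label{eq:window}
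a_j-b\ \le\ g^*(h_j)\ \le\ a_j .
\end{equation}
This is all that the proof of P3 needs to know about $g^*$.

\subsection{Analysis of the Algorithm}

We prove the properties in their original order. P1 and P2 hold for every stopping function and every step size.

\begin{theorem}[P1: Termination]
\tool{} terminates on every sequence $Q$.
\end{theorem}
\begin{proof}
By \eqref{eq:test} with $j=0$, the test fails at any checkpoint beyond $g(h_0)$. Validation reads finitely many examples.
\end{proof}

\begin{theorem}[P2: Generalization]
\tool{} is an $(\epsilon,\delta)$-synthesizer.
\end{theorem}
\begin{proof}
Condition on the examples read in the sampling phase. If that phase returns $\mathit{None}$, no program is output. Otherwise it ends at some checkpoint $s$. The decision to end there depends only on the first $s$ examples, so the next $m_s\ge1$ inputs are still i.i.d.\ from $D$. By the union bound, the probability that some $f\in H_s$ with $\mathit{error}(f)>\epsilon$ is correct on all of them is at most
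\[
h_s(1-\epsilon)^{m_s}\ <\ h_s\,e^{-\epsilon(a_s+b)}\ =\ \delta .
\]
Averaging over the sampling phase gives the claim.
\end{proof}

The benchmark for P3 may choose its stopping function with knowledge of the whole sequence.

\begin{definition}[Smallest dynamic sample size~\cite{synguar}]
$\omega(Q)$ is the least number of examples that Algorithm~\ref{alg:main} reads on $Q$, over all non-decreasing $g:\mathbb N\to\mathbb Z$.
\end{definition}

Wang et al.\ state the next theorem for $k\le b/2$.

\begin{theorem}[P3: Sample complexity]
\label{thm:p3}
Let $k\le b$. On every $Q$ for which \tool{} with $g^*$ returns a program, it reads at most $2\omega(Q)$ examples.
\end{theorem}
\begin{proof}
Let the run with $g^*$ leave the loop at $s$, so that it reads $s+m_s$ examples. Some program fits all of these. A competing run that returns at line~\ref{line:none} must therefore have read more. Any other competing run leaves the loop at a checkpoint $r$ and reads $r+m_r$ examples. It remains to show that $s+m_s\le2(r+m_r)$.

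{\em If $r<s$, use the test that passed at $s-k$.} Since $r\le s-k$, \eqref{eq:test} and \eqref{eq:window} give
\[
s\ \le\ r+g^*(h_r)+k\ \le\ r+a_r+b\ \le\ r+m_r .
\]
Now add $m_s\le m_r$.

{\em If $r\ge s$, use the test that failed at $s$.} By \eqref{eq:test} and \eqref{eq:window}, some $j\le s$ has $s>j+g^*(h_j)\ge a_j-b$. Thus
\[
a_s+b\ \le\ a_j+b\ <\ s+2b\ \le\ r+2m_r .
\]
The right side is an integer, so $m_s\le r+2m_r$. Now add $s\le r$.
\end{proof}

This completes the proof of all three properties.

\section{Scope of the Guarantee}

\subsection{Variants of the Algorithm}

\paragraph{Upper Bounds on the Count.}
The synthesizers in~\cite{synguar} compute upper bounds on $|H_j|$. All three proofs apply unchanged when $h_j$ is an integer upper bound that depends only on the first $j$ examples and is non-increasing in $j$. Taking running minima enforces the last condition.

\paragraph{Rounding the Stopping Function.}
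The default $g^*$ is real-valued. Rounding it down changes no test in \eqref{eq:test}, because $i-j$ is an integer. Rounding it up adds less than $1$ to the upper bound in \eqref{eq:window}. In the original range $k\le b/2$ we have $k+1\le b$, so the first case of the proof absorbs this.

\paragraph{Competitors with Another Step Size.}
For $k\le b/2$, the bound holds even if the competitor may leave the loop at any integer $r\ge0$. Only the case $r<s$ changes. Let $r'\le s$ be the first checkpoint with $r'\ge r$. Then $s\le r'+a_{r'}+k$, trivially if $r'=s$ and by \eqref{eq:test} and \eqref{eq:window} otherwise. Hence $s\le r+a_r+2k\le r+m_r$, as before.

\subsection{Tightness}

We now answer RQ2.

\begin{theorem}
Fix $\epsilon$ and $\delta$. The conclusion of Theorem~\ref{thm:p3} holds for all $H$ and $Q$ if and only if $k\le\lceil b\rceil$. For no $k$ can the factor $2$ be replaced by a smaller constant.
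\end{theorem}
\begin{proof}
The bound on $k$ was used only in the case $r<s$. If $k\le\lceil b\rceil<b+1$, that case gives $s\le r+a_r+k<r+m_r+1$. By integrality we still have $s\le r+m_r$.

For the negative claims, take $h$ programs that all agree with every example of $Q$, and put $a=\frac1\epsilon\ln h$. The constant function $g=-1$ skips the loop, so $\omega(Q)\le\lceil a+b\rceil$. When $h=1$, the default run reads $k+\lceil b\rceil$ examples, which exceeds $2\omega(Q)$ if $k>\lceil b\rceil$. For general $h$, it leaves the loop at some $s>a-b$ and so reads more than $2a$ examples. Finally, $2a/\lceil a+b\rceil\to2$ as $h\to\infty$.
\end{proof}

For the parameters $\epsilon=0.05$ and $\delta=0.02$ used in~\cite{synguar}, we have $b\approx78.2$. The original theorem covers $k\le39$, and the exact range is $k\le79$.

\section{Related Work}

The algorithm, the default stopping function, the benchmark $\omega(Q)$, and properties P1--P3 are due to Wang et al.~\cite{synguar}. Their notion of generalization comes from Valiant~\cite{valiant}, and their validation size from Blumer et al.~\cite{blumer}. Schuurmans and Greiner~\cite{schuurmans} earlier used on-line stopping rules to reduce the number of examples in PAC learning. They bound the expected sample size, whereas P3 compares runs on each individual sequence.

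Outside of learning theory, the break-even rule for rent-or-buy problems goes back to the work of Karlin et al.\ on snoopy caching~\cite{karlin}. The closest model to ours is ski rental with non-increasing buy costs, for which Chawla et al.~\cite[Section 3.1]{chawla} give a randomized $e/(e-1)$-competitive algorithm. Ma and Tzamos~\cite{ma} give a deterministic $2$-competitive algorithm for a stochastic generalization. These results concern other stopping rules and do not themselves yield P3. \tool{} samples in batches and can overshoot its threshold by a full batch, yet P3 allows no additive loss. Our proof uses the minimum price $b$, which every competitor that validates must pay. It covers the overshoot in the first case and the shift by $b$ in $g^*$ in the second.

\section{Conclusion}

We have proved the guarantees of \tool{} from first principles. Termination follows from the initial threshold, and generalization from a union bound over fresh examples. The factor of $2$ follows from the last test that passes and the one that fails. It cannot be lowered for the default stopping function, and it holds precisely for step sizes up to $\lceil\frac1\epsilon\ln\frac1\delta\rceil$.

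\end{document}
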